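# Hide-and-Seek Against Hedge with Unequal Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—An evader who knows that its pursuer runs Hedge can plan against it. When all locations pay the same reward, Wang and Liu showed that a greedy policy is optimal over every finite horizon. For unequal rewards and more than two locations, the available guarantees, including recent ones for zero-sum games, leave a gap of order $\sqrt T$ in the total reward over $T$ steps. We reduce this gap to $O(1/\sqrt T)$ at the standard learning rate, for any fixed number of locations, rewards and initial weights. Our policy uses one greedy rule to decide how often each location is visited and another to order the visits. It is exactly optimal when the rewards are equal. In general, every optimal sequence stays within a bounded number of visits of it at all times, so an exact optimum can be computed in time linear in $T$. As an application to jamming defense, we determine the optimal reward up to a bounded term. Both the earlier greedy policy and the myopic best response lose $\Theta(\sqrt T)$ unless the channels worth using are identical.**

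***Index Terms*—pursuit and evasion, Hedge, finite-horizon control, index policy, jamming defense**

## I. Introduction

In repeated hide-and-seek, an evader picks one of $m$ locations at each step and is paid if the pursuer searches elsewhere. A radio hopping among channels to avoid a jammer is a typical example. Wang and Liu [1] studied a pursuer who learns with the Hedge algorithm [2]. Their central result [1, Theorem 3] is that, with equal rewards, hiding where a search is least likely is optimal for every horizon $T$. For unequal rewards, such as channels of different bandwidths, they proved optimality only in the long-run average [1, Theorem 8].

Later work on planning against Hedge is of two kinds. The first solves special cases exactly. Anagnostou and Lambrou [3] treat a symmetric problem with unit losses and arbitrary initial weights, in which greedy play is optimal among pure sequences. Guo and Mu [4] solve $2\times2$ zero-sum games with rational entries and show that optimal play differs from myopic play. The second kind covers general zero-sum games approximately. With learning rate $\eta$, Assos, Dagan and Daskalakis [5] obtain an additive error $O(\eta T)$ for mixed play. Su and Vlatakis-Gkaragkounis obtain surpluses of orders $1/\eta$ and $\eta T$ over the game value, with mixed [6] and pure [7] actions. They also show that the myopic best response is optimal up to the regret bound [7]. At the standard rate $\eta=\Theta(T^{-1/2})$, these error bounds have order $\sqrt T$, which is the order of the entire surplus.

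In this paper we address the finite-horizon problem for arbitrary rewards and initial weights. Our contributions are as follows:

- We give an explicit policy whose *total* reward is within $O(\eta+\eta^3T)$ of the optimum (Theorem 1). At the standard rate this error is $O(T^{-1/2})$. With equal rewards it is zero, which recovers [1, Theorem 3].
- We show that, for small $\eta$, every optimal sequence stays within a bounded distance of this policy. An exact optimum can then be found among $O(T)$ states, compared with $\Theta(T^m)$ for unrestricted dynamic programming (Theorem 3).
- We find the exact coefficients of $1/\eta$ and $\eta T$ in the optimal reward, and the losses of the greedy policy of [1] and the myopic policy of [7] (Theorem 4).

Several ingredients have precedents. Exchanging adjacent visits is the method of [1]. The exchange criterion we obtain has the same form as that of the airplane refueling problem in scheduling [8], where the associated greedy rule is known and has a factor-$1/2$ guarantee [9]. Splitting the reward into a terminal part and a path-dependent part follows [5], [6]. Our comparison of two sequences at each value of the total weight is in the spirit of nested optimal transport [10]. The additional fact that drives our results is inequality (5) below. It holds for the locations worth using, and it keeps their indices aligned so that local optimality has global consequences.

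Section II sets up the problem. Section III presents the policy and its guarantee, and Section IV describes the exact optima. Section V applies the results to jamming defense, and Section VI concludes. Two longer proofs are in the appendix.

## II. System Model and Problem Formulation

### A. System model

There are $m\ge2$ locations, with rewards $\mu_k\in(0,1]$. The pursuer has a learning rate $\eta>0$ and initial weights $q_k>0$ with $\sum_kq_k=1$. It searches one location per step and then learns where the evader was. The *state* $n\in\mathbb Z_{\ge0}^m$ counts the evader's past visits. At state $n$, Hedge searches $k$ with probability $\alpha_k(n)$, where

$$w_k(n)=q_ke^{\eta\mu_kn_k},\qquad W(n)=\sum_kw_k(n),\qquad \alpha_k(n)=\frac{w_k(n)}{W(n)}.$$

Hiding at $k$ earns the expected reward $g_k(n)=\mu_k(1-\alpha_k(n))$. The model of [1] has uniform $q$ and Hedge parameter $a=e^\eta$. Hedge is unchanged when the same number is added to all its payoffs in a step. It therefore behaves exactly as in the zero-sum game with evader payoff $\mu_k\mathbb I(k\ne j)$, to which [4]–[7] are relevant.

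Let $e_k$ be the $k$-th unit vector. A visit to $k$ raises its weight by

$$p_k(n)=(e^{\eta\mu_k}-1)w_k(n)\le\eta\,w_k(n+e_k).\tag{1}$$

Extending the definitions to real $n$, we have

$$\partial\alpha_i/\partial n_j=\eta\mu_j\alpha_i\,(\mathbb I(i=j)-\alpha_j).\tag{2}$$

In particular, one visit changes each $\alpha_i$ by at most $\eta/4$.

### B. Formulation

A sequence $\pi=(\pi(1),\dots,\pi(T))$ passes through states $n^0=0,n^1,\dots,n^T$. We write $W_t=W(n^t)$ and call $N=n^T$ its *quota*. Location $k$ is *started* at $n$ if $n_k>0$, and *open* if $n_k<N_k$. The evader's problem is

$$V_T=\max_\pi R(\pi),\qquad R(\pi)=\sum_{t=1}^Tg_{\pi(t)}(n^{t-1}).$$

The state depends only on the evader's actions, so randomization and feedback cannot improve on $V_T$. We write $V(N)$ for the best reward among sequences with quota $N$.

Define $v>0$ and a probability vector $y$ by

$$y_k=(1-v/\mu_k)_+,\qquad\sum_ky_k=1.$$

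These are the value and the pursuer's minimax strategy in the one-step game. Let $\mathcal K=\{k:\mu_k>v\}$, $K=|\mathcal K|\ge2$, and $H=\sum_{k\in\mathcal K}1/\mu_k$. Then $vH=K-1$, so at every state

$$\sum_{k\in\mathcal K}\frac{g_k-v}{\mu_k}=1-\sum_{k\in\mathcal K}\alpha_k\ge0,\qquad\text{and hence}\quad\max_kg_k\ge v.\tag{3}$$

A location is *marginal* if $\mu_k=v$, and *admissible* if $\mu_k\ge v$. A quota or sequence is admissible if it uses only admissible locations. Put $\gamma=\min\{|\mu_k-v|:\mu_k\ne v\}$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $(\mu,q)$, and $C$ may change from line to line. "Small $\eta$" means $\eta\le\eta_0(\mu,q)\le1$, with no restriction on $T$.

## III. Near-Optimal Evasion with Unequal Rewards

### A. A policy with two greedy passes

With equal rewards, a single comparison tells the evader both where to hide and which of two visits should come first. With unequal rewards these questions have different answers. The first is governed by $g_k$, and the second by the *index*

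$$J_k(n)=\rho(\mu_k)+\mu_k\alpha_k(n),\qquad\rho(x)=\frac{x}{e^{\eta x}-1}.$$

The policy below answers them separately, in $O(mT)$ operations. Ties are broken arbitrarily.

> **Two-Pass Greedy**
>
> 1) Simulate $T$ steps of the *myopic* policy, which always selects a location maximizing $g_k$. Keep only its quota $N^\circ$.
> 2) Start again from state $0$. At each step, hide in a location minimizing $J_k$ among those with $n_k<N_k^\circ$.

Let $\sigma^N$ be the sequence produced by step 2 for a quota $N$, and let $\sigma=\sigma^{N^\circ}$.

*Theorem 1:* For every $(\mu,q)$ there is a constant $C$ such that, for all $\eta>0$ and $T\ge1$,

$$0\le V_T-R(\sigma)\le C(\eta+\eta^3T).$$

If no location is marginal, $C$ is bounded by a polynomial in $m$, $1/v$, $1/\gamma$ and $1/\min_kq_k$. If all rewards are equal, then $R(\sigma)=V_T$.

The proof occupies the rest of this section. We begin with the origin of the index.

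*Lemma 1:* From any state and for $j\ne k$, the reward of visiting $k$ and then $j$, minus that of visiting $j$ and then $k$, is

$$\frac{p_kp_j}{(W+p_k)(W+p_j)}\,(J_j-J_k).$$

*Proof:* The difference equals

$$\frac{\mu_jw_jp_k}{W(W+p_k)}-\frac{\mu_kw_kp_j}{W(W+p_j)}.$$

Substitute $\mu_iw_i=\rho(\mu_i)p_i$ and use $\rho(\mu_i)(W+p_i)=WJ_i$. ∎

Call $\pi$ *stable* if $J_{\pi(t)}(n^{t-1})\le J_{\pi(t+1)}(n^{t-1})$ for all $t<T$. By Lemma 1, a sequence that is optimal for its quota is stable. Each $\sigma^N$ is stable by construction.

This already settles the case of equal rewards. There, stability means that the weights found at successive visits are nondecreasing. The last visit of an optimal sequence also goes to a location of least weight. An optimal sequence therefore takes the $T$ smallest elements of the multiset $\{q_ke^{\eta\mu_ki}:1\le k\le m,\ i\ge0\}$, in nondecreasing order. This list determines the reward. The first pass selects these elements and the second sorts them, so $R(\sigma)=V_T$.

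### B. The order of the visits

The function $s/(e^s-1)$ has derivative in $[-1/2,0]$ for $s\ge0$, and it lies between $1-s/2$ and $1-s/2+s^2/12$. Hence

$$-\tfrac12\le\rho'\le0,\qquad0\le\rho(x)-\frac1\eta+\frac x2\le\frac{\eta x^2}{12}.\tag{4}$$

For admissible $k$, define $c_k=(\rho(v)-\rho(\mu_k))/\mu_k$. Then $0\le c_k\le y_k/2$, so

$$\sum_{k\text{ admissible}}c_k\le\frac12.\tag{5}$$

It is convenient to rescale the index as

$$F_k=W\,(J_k-\rho(v))=\mu_k(w_k-c_kW).$$

For an admissible sequence $\pi$, write $\lambda_t=F_{\pi(t)}(n^{t-1})$. While $k$ is not visited, $F_k$ does not increase. In any step it falls by at most half the increase of $W$.

*Lemma 2:* Let $N$ be admissible. Along $\sigma^N$, let $n=n^{t-1}$ and $L=J_{\sigma^N(t)}(n)$. Then $J_k(n)\ge L$ for every open $k$, and $J_k(n)\le L+2\eta$ for every started $k$.

*Proof:* The first claim is the definition of $\sigma^N$. For the second, choose $s\le t$ maximizing $\lambda_s$, and put $\Delta=W_{t-1}-W_{s-1}$. Suppose $k$ is visited during steps $s,\dots,t-1$, for the last time at step $r$. Then

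$$F_k(n^{r-1})=\lambda_r\le\lambda_s\le F_k(n^{s-1}).$$

Together with (1), this gives $w_k(n)-w_k(n^{s-1})\le c_k\Delta+\eta w_k(n)$. Summing over these $k$ and using (5) yields $\Delta\le2\eta W(n)$. The location $\sigma^N(t)$ was open at $n^{s-1}$, so

$$\lambda_t\ge\lambda_s-\Delta/2\ge\lambda_s-\eta W(n).$$

Now let $k$ be any started location, last visited at step $r<t$. Then $F_k(n)\le\lambda_r+\eta W(n)\le\lambda_t+2\eta W(n)$. ∎

To compare different orders, we measure time by the pursuer's total weight. Interpolate the states of a sequence linearly. Along the resulting path, $X=\ln W$ increases strictly from $0$ to $X_N=\ln W(N)\le\eta T$, so $\alpha$ may be regarded as a function of $X$. Define

$$h_k(x)=\frac1\eta-\frac{\mu_k}2(1-x)+\frac{\eta\mu_k^2}{12}(1-x)(1-2x),\qquad G_k(x)=xh_k(x),$$

$$Q(\alpha)=\sum_kG_k(\alpha_k),\qquad B(N)=\sum_k\int_{q_k}^{\alpha_k(N)}h_k(x)\,dx.$$

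*Lemma 3:* Every sequence with quota $N$ satisfies

$$\Big|R(\pi)-\sum_k\mu_kN_k+B(N)+\int_0^{X_N}Q(\alpha)\,dX\Big|\le\frac{\eta^3T}6.$$

*Proof:* Consider one visit to $k$. Put $\delta=\eta\mu_k$, and let $f(\tau)$, $0\le\tau\le1$, be the interpolated value of $\alpha_k$. By (2),

$$f'=\delta f(1-f),\quad f''=\delta^2f(1-f)(1-2f),\quad|f'''|\le\delta^3,$$

and $dX=\delta f\,d\tau$. The Euler–Maclaurin identity $f(0)=\int_0^1(f-f'/2+f''/12)\,d\tau$ is exact for quadratics. By Taylor's theorem, its error here is at most $\delta^3/6$. The expected loss $\mu_kf(0)$ of this visit therefore equals $\int h_k(\alpha_k)\,dX$, up to $\eta^3/6$.

During the visit, $dX=dw_k/W$ and the other weights are constant. Since $dw_j/W=d\alpha_j+\alpha_j\,dX$ for every $j$,

$$h_k(\alpha_k)\,dX=\sum_jh_j(\alpha_j)\frac{dw_j}W=\sum_jh_j(\alpha_j)\,d\alpha_j+Q(\alpha)\,dX.$$

Integrate over all $T$ visits. ∎

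*Theorem 2:* If $\eta\le1$ and $N$ is admissible with total $T$, then

$$V(N)-R(\sigma^N)\le10\,m\,\eta^3T/v.$$

*Proof:* Let $\alpha$ and $\tilde\alpha$ be the search distributions, at the same value of $X$, along $\sigma^N$ and along another sequence with quota $N$. Put $\xi=\tilde\alpha-\alpha$. Suppose $\sigma^N$ is in its $t$-th step, and take $n$ and $L$ as in Lemma 2.

The two total weights agree. If $\xi_k>0$, then $w_k<w_k(N)$ along $\sigma^N$, so $k$ is open at $n$ and $J_k(n)\ge L$. If $\xi_k<0$, then $w_k>q_k$, so $k$ is started or is being visited, and $J_k(n)\le L+2\eta$. In both cases $k$ is admissible.

Next,

$$G_k'(x)=\frac1\eta-\frac{\mu_k}2+\mu_kx+\frac{\eta\mu_k^2}{12}(1-6x+6x^2),$$

and $G_k''\ge\mu_k/2$ on $[0,1]$. By (2) and (4), $|G_k'(\alpha_k)-J_k(n)|\le\eta$. Using $\sum_k\xi_k=0$, we obtain

$$\begin{aligned}Q(\tilde\alpha)-Q(\alpha)&\ge\sum_k\Big[(G_k'(\alpha_k)-L)\xi_k+\frac{\mu_k}4\xi_k^2\Big]\\&\ge\sum_k\Big[-3\eta|\xi_k|+\frac v4\xi_k^2\Big]\ \ge\ -\frac{9m\eta^2}v.\end{aligned}$$

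Integrate over $[0,X_N]$ and apply Lemma 3 to both sequences. The difference in reward is at most $9m\eta^3T/v+\eta^3T/3$. ∎

### C. The number of visits

It remains to show that the myopic quota is nearly the right one. The reason is that a single visit can be postponed cheaply, however long the delay.

*Lemma 4:* Let $\eta\le1$. Moving the last visit to a location to the end of a sequence changes the reward by at most $3\eta$.

*Proof:* Suppose the last visit to $k$ is at step $t$, and put $p=W_t-W_{t-1}$. Repeated use of Lemma 1 shows that the loss from moving it is

$$\sum_{s>t}\theta_s\,(J_{\pi(s)}-J_k)(n^{s-1}-e_k),\qquad\theta_s=\frac{p\,(W_s-W_{s-1})}{W_{s-1}(W_s-p)}.\tag{6}$$

Since $0\le\theta_s\le p/(W_{s-1}-p)-p/(W_s-p)$, for every $r>t$ we have

$$\sum_{s\ge r}\theta_s\le\frac p{W(n^{r-1}-e_k)}.\tag{7}$$

In particular, $\sum_{s>t}\theta_s\le p/W_{t-1}\le e^\eta-1\le2\eta$. By (4), any two indices differ by at most $3/2$. ∎

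Put $b=5+m/v$. Call a nonzero quota $N$ *balanced* if

$$g_k(N)\ge\max_jg_j(N)-b\eta\qquad\text{whenever }N_k>0.$$

*Lemma 5:* Let $\eta\le1$. The quota of every optimal sequence is balanced. The quota $N^\circ$ is balanced and supported on $\mathcal K$.

*Proof:* In an optimal sequence with quota $N$, move the last visit to $k$ to the end and replace it by a visit to $j$. Optimality and Lemma 4 give $(g_j-g_k)(N-e_k)\le3\eta$. By (2), $N$ is balanced.

The myopic policy visits only $\mathcal K$, by (3) and $g_k<\mu_k$. Along its path let $u_t=\max_jg_j(n^t)$, and choose $s\in\{0,\dots,T\}$ minimizing $u_s$. If the last visit to $k$ is at step $r$, then

$$g_k(N^\circ)\ge g_k(n^r)\ge u_{r-1}-\eta\ge u_s-\eta.\tag{8}$$

As $u_s\ge g_k(n^s)$, it follows that $\alpha_k(N^\circ)\le\alpha_k(n^s)+\eta/v$. This also holds for locations that are never visited. Both vectors sum to one, so $\alpha_j(N^\circ)\ge\alpha_j(n^s)-m\eta/v$ for every $j$. Hence $u_T\le u_s+m\eta/v$, and (8) completes the proof. ∎

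*Lemma 6:* Let $b\eta\le\gamma/3$, and let $N$ be balanced.

1) The quota $N$ is admissible, $\alpha_k(N)\ge q_k\gamma/3$ for $k\in\mathcal K$, and $\|\alpha(N)-y\|_1\le C(\eta+1/W(N))$.
2) Suppose $N$ has $M$ visits to marginal locations, and $N'$ is a balanced quota on $\mathcal K$ with the same total. Then $\|N'-N\|_1\le C(1+M)$ and $V(N)-V(N')\le C(1+M)^2\eta$.

These constants are polynomial in $m$, $1/v$, $1/\gamma$ and $1/\min_kq_k$.

*Proof:* 1) Evaluate all quantities at $N$, and let $u=\max_jg_j\ge v$. A visited location has $\mu_k>g_k\ge v-b\eta$, so it is admissible. It also satisfies

$$\alpha_k\le y_k-(u-v-b\eta)/\mu_k.$$

The unvisited locations have total probability at most $1/W$. Summing gives $u\le v+b\eta+1/W$. Therefore, for $k\in\mathcal K$,

$$\alpha_k\ge1-\frac u{\mu_k}\ge y_k-\frac{b\eta+1/W}{\mu_k}.$$

Since $\alpha$ and $y$ are probability vectors, the bound on $\|\alpha-y\|_1$ follows. The right side is at least $\gamma/3$ when $1/W\le\gamma/3$. Otherwise $\alpha_k\ge q_k/W\ge q_k\gamma/3$.

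2) Put $d=N'-N$ and $D=\|d\|_1$. Since $\sum_kd_k=0$ and both quotas are balanced,

$$\sum_k(g_k(N)-g_k(N'))\,d_k\le b\eta D.$$

Let $\alpha=\alpha(N)$, $\alpha'=\alpha(N')$ and $x=\eta^{-1}\ln(W(N')/W(N))$. Then $\ln(\alpha_k'/\alpha_k)=\eta(\mu_kd_k-x)$. With $E=\max_{k\in\mathcal K}|\mu_kd_k-x|$, part 1 shows that the left side above is

$$\frac1\eta\sum_k(\alpha_k'-\alpha_k)\ln\frac{\alpha_k'}{\alpha_k}\ \ge\ \frac{\gamma\min_kq_k}3\,\eta E^2.$$

Thus $E^2\le CD$. On the other hand, $\sum_{k\in\mathcal K}d_k=M$ gives $|Hx-M|\le HE$. Hence $|x|\le M+E$ and $D\le M+m(M+2E)/v$. Together these imply $D\le C(1+M)$.

Now take a best sequence for $N$. Postpone the last visit to a location $k$ whose count exceeds $N_k'$, and replace it by a visit to a location $j$ whose count is below $N_j'$. After $D/2$ such operations the quota is $N'$. Each replacement occurs within distance $D$ of $N'$ and has $N_j'>0$. By Lemma 4, the balance of $N'$ and (2), each operation loses at most $(3+b+D)\eta$. ∎

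Balance does not limit the use of marginal locations. For these we need a finer comparison, given in the appendix.

*Lemma 7:* For small $\eta$, an optimal sequence makes at most $C$ visits to marginal locations.

*Proof of Theorem 1:* Equal rewards were treated in Section III-A. Let $N^\star$ be the quota of an optimal sequence. For $\eta\le\eta_0$, Lemmas 5–7 give

$$\|N^\star-N^\circ\|_1\le C,\qquad V_T-V(N^\circ)\le C\eta.\tag{9}$$

Theorem 2 bounds the remaining difference $V(N^\circ)-R(\sigma)$. For $\eta>\eta_0$, use $V_T\le T\le\eta^3T/\eta_0^3$. If no location is marginal, Lemma 7 is not needed. We may then take $\eta_0=\gamma/(3b)$, and every constant is polynomial as claimed. ∎

## IV. Exactly Optimal Evasion

We next show that optimal sequences are close to $\sigma$ in their actions as well as in their rewards. The main step extends Lemma 2 to all stable sequences. Its proof is in the appendix and does not use Section III-C.

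*Lemma 8:* Let $\eta$ be small, and let $\pi$ be stable and admissible. Put $n=n^{t-1}$ and $L=J_{\pi(t)}(n)$. Then

1) $J_k(n)\le L+C\eta$ for every started $k$;
2) $J_k(n)\ge L-C\eta$ and $\alpha_k(n)\ge1/C$ for every open $k$.

*Theorem 3:* For every $(\mu,q)$ there are $C$ and $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and all $T$. At every time, the state of any optimal sequence is within $\ell_1$ distance $C$ of the state of $\sigma$. Consequently, an exactly optimal sequence can be computed with $O(T)$ real arithmetic operations, comparisons and exponentials.

*Proof:* Both sequences are stable and admissible, and by (9) their quotas differ by at most a constant $D$. Suppose both make an $i$-th visit to $j$. Let $n$ and $n'$ be the states just before these visits, labeled so that $W=W(n)\le W'=W(n')$. Put $\Delta=W'-W$. Since $n_j=n_j'$, we have $F_j(n')\le F_j(n)$.

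Consider $k$ with $n_k'>n_k$. It is started at $n'$. If it is open at $n$, Lemma 8 gives

$$F_k(n')\le F_j(n')+C\eta W'\le F_j(n)+C\eta W'\le F_k(n)+2C\eta W',$$

and hence

$$w_k(n')-w_k(n)\le c_k\Delta+C\eta W'.$$

If $k$ is not open at $n$, then $n_k'-n_k\le D$, and the same bound follows from (1).

Let $P$ be the sum of these positive weight differences. By (5), $\Delta\le P\le\Delta/2+C\eta W'$. Thus

$$\sum_k|w_k(n')-w_k(n)|\le2P\le C\eta W',$$

and $W\ge W'/2$ for small $\eta$. If $|n_k'-n_k|>D$, then $k$ is open in the sequence with the smaller count, so both of its weights are at least $W/C$. In that case

$$\eta\mu_k|n_k'-n_k|=\Big|\ln\frac{w_k(n')}{w_k(n)}\Big|\le C\eta.$$

We conclude that $\|n-n'\|_1\le C$.

The two $i$-th visits to $j$ therefore occur at most $C$ steps apart. At most $D$ visits of either sequence have no counterpart in the other. At any given time, the counts of each location thus differ by at most $C+D$.

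Finally, run dynamic programming on the states within this distance of the path of $\sigma$. There are $O(1)$ of them at each time, and they contain every optimal path. ∎

## V. Application to Jamming Defense: The Value of Planning

Let the locations be channels with bandwidths $\mu_k$, so that $R$ is the expected amount of data delivered. We compare the optimum with two simpler policies. The policy $\pi_{\rm gr}$ of [1, Theorem 8] uses the channel in $\mathcal K$ least likely to be jammed. The myopic policy $\pi_{\rm my}$ maximizes the expected data in the current step.

Let $\nu$ be the uniform distribution on $\mathcal K$. Define a probability vector $z$ on $\mathcal K$, and a constant $\kappa$, by

$$z_k=\frac12-\frac{K-2}{2H\mu_k}=\frac{1+(K-2)y_k}{2(K-1)},\qquad\kappa=\frac{H\sum_{k\in\mathcal K}\mu_k-(K-2)^2}{8H^2}.$$

Write $\mathrm{KL}(y\|x)=\sum_{k\in\mathcal K}y_k\ln(y_k/x_k)$.

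*Theorem 4:* Fix $(\mu,q)$, and let $T\to\infty$ with $\eta=\Theta(T^{-1/2})$. Then

$$\begin{aligned}V_T&=vT+\frac{\mathrm{KL}(y\|q)}\eta+\kappa\eta T+O(1),\\V_T-R(\pi_{\rm my})&=\frac{\eta T}{2H}\sum_{k\in\mathcal K}\mu_k(y_k-z_k)^2+O(1),\\V_T-R(\pi_{\rm gr})&=\frac{\mathrm{KL}(y\|\nu)}\eta+\frac{\eta T}{2H}\sum_{k\in\mathcal K}\mu_k(\nu_k-z_k)^2+O(1).\end{aligned}$$

Here the constants may also depend on the bounds on $\eta\sqrt T$. Both losses are $\Theta(\sqrt T)$ unless $\mu$ is constant on $\mathcal K$.

*Proof:* Put $S(x)=\sum_k\mu_kx_k(1-x_k)$. In Lemma 3, $Q=1/\eta-S/2+O(\eta)$. Also $B(N)=O(1)$, because its terms in $1/\eta$ cancel.

Consider a sequence on $\mathcal K$ whose final distribution $\beta=\alpha(N)$ is bounded away from zero on $\mathcal K$. We have $\eta\mu_kN_k=X_N+\ln(\beta_k/q_k)$. Summing over $\mathcal K$, first with weights $y_k$ and then with weights $1/\mu_k$, gives

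$$\sum_k\mu_kN_k-\frac{X_N}\eta=vT+\frac1\eta\sum_{k\in\mathcal K}y_k\ln\frac{\beta_k}{q_k},\qquad X_N=\frac{\eta T}H+O(1).$$

Suppose also that, for a fixed vector $x$, we have $\alpha=x+O(\eta+e^{-X})$ outside a set of values of $X$ of bounded length. Since $\eta X_N=O(1)$, Lemma 3 yields

$$R=vT+\frac1\eta\sum_{k\in\mathcal K}y_k\ln\frac{\beta_k}{q_k}+\frac{S(x)}{2H}\,\eta T+O(1).\tag{10}$$

We now identify $\beta$ and $x$ for each policy. In all three cases $W(N)\ge e^{\eta vT/m}\min_kq_k$, so $1/W(N)=O(\eta)$.

For $\pi_{\rm my}$, Lemmas 5 and 6 apply to every nonempty prefix. Hence $x=y$ and $\beta=y+O(\eta)$.

For $\sigma$, the vector $\beta$ is the same. Every $k\in\mathcal K$ is therefore open while $X<X_N-C$. By Lemma 8, an open location is started once $X>C$. Between these bounds, Lemma 2 and (4) show that the numbers $\mu_k(\alpha_k-1/2)$, $k\in\mathcal K$, agree up to $O(\eta)$. Since $\sum_{k\in\mathcal K}\alpha_k=1-O(e^{-X})$, we get $x=z$.

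For $\pi_{\rm gr}$, every started location has weight at most $e^\eta$ times the least weight in $\mathcal K$. All of $\mathcal K$ is therefore started once $W>me^\eta$. Hence $x=\nu$ and $\beta=\nu+O(\eta)$.

Direct calculation gives $S(z)=2H\kappa$. Since $\mu_k(1-2z_k)$ is constant on $\mathcal K$, every probability vector $x$ on $\mathcal K$ satisfies

$$S(z)-S(x)=\sum_{k\in\mathcal K}\mu_k(x_k-z_k)^2.$$

The three formulas follow from (10) and Theorem 1. Finally, each of $y=z$ and $y=\nu$ holds exactly when $\mu$ is constant on $\mathcal K$. ∎

Thus the user holds the jammer near $z$ for most of the horizon, and moves it to its minimax strategy $y$ only at the end. For example, take $\mu=(1,1/2)$, uniform $q$, and $\eta=\sqrt{2\ln2/T}$. The optimal surplus over $vT=T/3$ is about $0.122\sqrt T$. The greedy policy loses about $0.048\sqrt T$ of it and the myopic policy about $0.008\sqrt T$, while the loss of Two-Pass Greedy tends to zero.

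## VI. Concluding Remark

Greedy evasion extends to unequal rewards once the number and the order of the visits are chosen by separate rules. We do not claim that Two-Pass Greedy is itself exactly optimal for unequal rewards. Exactness comes from the restricted dynamic program of Theorem 3, whose constant grows at least exponentially in $m$ in our proof. Reducing this dependence remains open, as do extensions to a pursuer who searches several locations or sees only the outcome of its own search.

## Appendix: Proofs

*Proof of Lemma 8:* We first show that

$$\lambda_s\le\lambda_t+3\cdot2^m\eta W_t\qquad(s\le t).\tag{11}$$

Fix $t_0$, put $\varepsilon=\eta W_{t_0}$, and consider steps up to $t_0$. Stability and (1) give $\lambda_{r+1}\ge\lambda_r-\varepsilon$. Let $D_i$ be the largest value of $\lambda_s-\lambda_t$ over intervals $[s,t]\subseteq[1,t_0]$ in which at most $i$ distinct locations are visited, with $D_0=0$.

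Take such an interval and put $\Delta=W_t-W_{s-1}$. For a location $k$ visited in it, let $f_k$ and $l_k$ be the first and last such steps. By (1),

$$\frac{\lambda_{l_k}-\lambda_{f_k}}{\mu_k}\ge w_k(n^t)-w_k(n^{s-1})-\eta w_k(n^t)-c_k\Delta.$$

By (5), the right sides sum to at least $\Delta/2-\varepsilon$. Hence some $k$ has $\lambda_{l_k}\ge\lambda_{f_k}-\varepsilon$. The intervals $[s,f_k-1]$ and $[l_k+1,t]$, which may be empty, do not visit $k$. Therefore $D_i\le2D_{i-1}+3\varepsilon$, and (11) follows.

Now let $n=n^{t-1}$ and $W=W(n)$, and note that $W_t\le e^\eta W$. If $k$ was last visited at step $r<t$, then

$$F_k(n)\le\lambda_r+\eta W\le\lambda_t+C\eta W.$$

This proves part 1.

We next show that $j=\pi(t)$ has $\alpha_j(n)\ge1/C$. If $W\le4$, then $\alpha_j\ge q_j/4$. Otherwise the started locations have total weight at least $W-1\ge3W/4$. By (5), their values $F_k/\mu_k$ sum to at least $W/4$, so one of them has $F_k\ge vW/(4m)$. For small $\eta$, part 1 gives

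$$w_j(n)\ge\lambda_t\ge\frac{vW}{4m}-C\eta W\ge\frac{vW}{8m}.$$

Finally, let $k$ be open, with its next visit at step $r\ge t$. The bound just proved, applied at step $r$, gives $w_k(n)=w_k(n^{r-1})\ge W_{r-1}/C$. Thus $\alpha_k(n)\ge1/C$ and $W_r\le CW$. By (11),

$$F_k(n)\ge\lambda_r\ge\lambda_t-C\eta W.$$

This proves part 2. ∎

*Proof of Lemma 7:* Let $\pi$ be optimal, with quota $N$. It is stable, and by Lemmas 5 and 6 it is admissible. Suppose it makes at least $M\ge1$ marginal visits. We delete the last $M$ of these and append $M$ visits to $\mathcal K$. All implied constants below are independent of $M$.

If $k$ is a visited marginal location, balance and (3) give $q_k/W_T\le\alpha_k(N)\le b\eta/v$. By Lemma 6,

$$\alpha(N)=y+O(\eta).\tag{12}$$

In particular, the marginal locations have total final weight $O(\eta W_T)$, while $w_j(N)\ge W_T/C$ for $j\in\mathcal K$.

*The cost of deletion.* Call step $s$ of $\pi$ *early* if all of $\mathcal K$ is open at $n^{s-1}$. The other steps form a final segment, throughout which some $j\in\mathcal K$ already has weight $w_j(N)\ge W_T/C$.

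By (4), $c_j=y_j/2+O(\eta)$, so at every state

$$\sum_{j\in\mathcal K}\frac{J_j-\rho(v)}{\mu_j}=\sum_{j\in\mathcal K}(\alpha_j-c_j)\le\frac12+O(\eta).$$

Part 2 of Lemma 8 then shows that every early step satisfies

$$J_{\pi(s)}(n^{s-1})-\rho(v)\le\frac1{2H}+O(\eta).\tag{13}$$

Delete the $M$ visits in reverse order, so that each is the last visit to its location when deleted. Consider one of them, to $k$ at step $t$, with weight increment $p$. Lemma 8 gives $W_{t-1}\le Cw_k(N)\le C\eta W_T$, so $t$ is early for small $\eta$. Since $J_k-\rho(v)=v\alpha_k$, inequality (13) gives

$$\frac p{W_{t-1}}=(e^{\eta v}-1)\alpha_k(n^{t-1})\le\frac\eta{2H}+O(\eta^2).$$

To delete this visit, first move it to the end, using (6) for the current sequence. Each state in (6) differs from the corresponding state of $\pi$ by at most $M$ marginal visits. As $J_k\ge\rho(v)$, the index differences at early steps are at most $1/(2H)+O(M\eta)$. By (7), these steps contribute at most $\eta/(4H^2)+O(M\eta^2)$. The other steps contribute at most $Cp/W_T=O(\eta^2)$, again by (7). Removing the visit from the end loses at most $v$. The total cost of all deletions is therefore at most

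$$Mv+\frac{M\eta}{4H^2}+CM^2\eta^2.\tag{14}$$

*The gain from appending.* Let $N^-$ be the quota after the deletions. The removed weight is $O(\eta W_T)$, so (12) also holds for $N^-$. Choose nonnegative integers $x_j$, $j\in\mathcal K$, with $\sum_jx_j=M$ and $|x_j-M/(H\mu_j)|\le1$. Append $x_j$ visits to each $j$, in any order.

Define the symmetric matrix $\Lambda_{ij}=\mu_i\mu_j(y_i\mathbb I(i=j)-y_iy_j)$. By (2), for $\|d\|_1\le M$,

$$g_j(N^-+d)=g_j(N^-)-\eta(\Lambda d)_j+O(M^2\eta^2).$$

Summing over the appended visits shows that they earn

$$\sum_jx_jg_j(N^-)-\frac\eta2x^\top\Lambda x+\frac\eta2\sum_jx_j\Lambda_{jj}+O(M^3\eta^2).$$

We bound the three main terms in turn. Since $g_j(N^-)=v+O(\eta)$ on $\mathcal K$, inequality (3) gives $\sum_jx_jg_j(N^-)\ge Mv-C\eta$. The quantity $x^\top\Lambda x$ is the variance of $\mu_jx_j$ under $y$, and so is at most $1$. Finally, $\Lambda_{jj}=v\mu_jy_j$, so $\sum_jx_j\Lambda_{jj}=Mv/H+O(1)$. The appended visits thus earn at least

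$$Mv+\frac{Mv\eta}{2H}-C\eta-CM^3\eta^2.\tag{15}$$

Since $v=(K-1)/H\ge1/H$, subtracting (14) from (15) leaves at least

$$\eta\Big(\frac M{4H^2}-C-CM^3\eta\Big).$$

Choose $M$ to be a sufficiently large constant, and then choose $\eta_0$ sufficiently small. This quantity is then positive, contradicting the optimality of $\pi$. ∎

## References

[1] Q. Wang and M. Liu, "Learning in Hide-and-Seek," *IEEE/ACM Transactions on Networking*, vol. 24, no. 2, 2016.

[2] Y. Freund and R. E. Schapire, "A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting," *Journal of Computer and System Sciences*, vol. 55, no. 1, pp. 119–139, 1997.

[3] M. E. Anagnostou and M. A. Lambrou, "Playing with and against Hedge," arXiv:1812.03131, 2018.

[4] X. Guo and Y. Mu, "The Optimal Strategy against Hedge Algorithm in Repeated Games," arXiv:2312.09472, 2023.

[5] A. Assos, Y. Dagan, and C. Daskalakis, "Maximizing Utility in Multi-Agent Environments by Anticipating the Behavior of Other Learners," arXiv:2407.04889, 2024.

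[6] Y. Su and E.-V. Vlatakis-Gkaragkounis, "No Coin Left Behind: Maximizing Strategic Surplus Against No-Regret Dynamics," arXiv:2604.05129, 2026.

[7] Y. Su and E.-V. Vlatakis-Gkaragkounis, "The Complexity of Strategizing Against No-Regret Learners: Pure When It Is Easy, Hard Even When Mixed," arXiv:2610.36261, 2026.

[8] O. C. Vásquez, "For the Airplane Refueling Problem Local Precedence Implies Global Precedence," *Optimization Letters*, vol. 9, 2015.

[9] O. Lomachenko and A. Enikeev, "A Fast Greedy Algorithm with a 1/2-Approximation Guarantee for the Airplane Refueling Problem," arXiv:2610.15222, 2026.

[10] P.-A. Chiappori, R. J. McCann, and B. Pass, "Multi- to One-Dimensional Transportation," arXiv:1510.00717, 2015.
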